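# Learning Optimal Deterministic Policies with Learned Gaussian Noise: The Minimax Rate for Concave Action Values

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous control, a policy is usually trained with noise and deployed without it. Montenegro et al. (2024) analysed this practice for noise of fixed variance and obtained a sample complexity of $\widetilde O(\epsilon^{-5})$. They left open the use of adaptive variances and the rate $\widetilde O(\epsilon^{-2})$. We obtain both for problems whose action values are concave in the action, without smoothness or gradient domination. The method explores with the entropy-regularized Gaussian of its current critic, at a random temperature, and then deploys the mean. With $m$-dimensional actions, horizon $H$, a class of $N$ critics and state coverage coefficient $C$, it finds an $\epsilon$-optimal deterministic policy from $\widetilde O(CH^3m^2\log N/\epsilon^2)$ trajectories. We show that the dependence on $C$, $m$, $\log N$ and $\epsilon$ is optimal up to logarithms. The proof rests on an inequality for concave functions. The same inequality gives regret $\widetilde O(m^{3/2}\sqrt T)$ for adversarial bandit convex optimization, where the best bound we know of is $\widetilde O(m^{5/2}\sqrt T)$.

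## 1. Introduction

Reinforcement learning (RL) with continuous actions explores by injecting noise. Since applications call for predictable controllers, the noise is removed once training ends.

Montenegro, Mussi, Metelli and Papini (2024) studied this practice for policy gradient methods with *white noise*, whose law depends neither on the state nor on the data. The noise level must be large enough to estimate gradients and small enough to be removed safely. Under smoothness and weak gradient domination, this trade-off costs $\widetilde O(\epsilon^{-5})$ trajectories. They note that practitioners learn the variance, which voids the known guarantees. They also suggest that $\widetilde O(\epsilon^{-2})$ trajectories may be enough.

We ask how many samples an optimal deterministic policy requires, and what noise attains that number. Some structure is needed to avoid a cost exponential in the action dimension. Weak gradient domination on all of $\mathbb R^d$ cannot provide it: for a bounded return, it forces every parameter to be optimal up to its additive constant (Naskar et al., 2026, Theorem 3.5).

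We use instead *concavity of the action value in the action*. This property holds in convex stochastic control and appears in the landscape analysis of Bhandari and Russo (2024). It is also built into several critic architectures (Gu et al., 2016; Amos et al., 2017).

**Original Contributions.** We study the Gaussian that maximizes the critic's expected value plus an entropy bonus, which is the actor objective of soft actor–critic (Haarnoja et al., 2018).

- We prove that this Gaussian certifies global optimality. If the critic's error under it is at most about $\epsilon/m$, its mean is $\epsilon$-optimal among *all* actions (Theorem 5.1).
- We derive an actor–critic method that learns an $\epsilon$-optimal deterministic policy from $\widetilde O(CH^3m^2\log N/\epsilon^2)$ trajectories (Theorem 6.1). It uses only online regression and concave maximization.
- We prove a lower bound for all algorithms that matches in every parameter except $H$, up to logarithms (Theorem 6.2).
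- We obtain regret $\widetilde O(m\sqrt{T\log N})$ for contextual bandits with concave rewards, and $\widetilde O(m^{3/2}\sqrt T)$ for adversarial bandit convex optimization (Section 7). The exponent $3/2$ was conjectured by Bubeck, Lee and Eldan (2017).

Our assumptions are not comparable to those of Montenegro et al. We drop all Lipschitz, smoothness and gradient domination conditions, but we need concavity, a critic class and coverage of states. The proofs are in Appendix A.

## 2. Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, and $Z\sim\mathcal N(0,I_m)$. The notation $\widetilde O$ hides polylogarithmic factors. All functions of the state are measurable.

**Action Space.** The action set $\mathcal A\subset\mathbb R^m$ is convex and compact. It contains the unit ball and lies in the ball of radius $D$, both centred at the origin. By John's theorem, every convex body satisfies this with $D\le m$ after an affine change of coordinates. Let $\mathcal C$ be the set of concave functions $f:\mathcal A\to[0,1]$, and write $f^*=\sup_{\mathcal A}f$.

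**Markov Decision Processes.** We consider a Markov decision process (MDP) with an arbitrary state space $\mathcal S$ and horizon $H$. Rewards may be random. They are nonnegative and sum to at most one along every trajectory.

A deterministic policy is a sequence $\pi=(\pi_h)_{h\in[H]}$ of maps $\mathcal S\to\mathcal A$. It has expected return $J(\pi)$, action values $Q^\pi_h$, and state distribution $d_h^\pi$ at step $h$. We assume that an optimal deterministic policy $\pi^*$ exists, and set $J^*=J(\pi^*)$. The Bellman operator is
$$(\mathcal T_hf)(s,a)=\mathbb E\Big[r_h+\sup_{a'}f(s_{h+1},a')\;\Big|\;s_h=s,\ a_h=a\Big].$$

**Sampling.** The learner can start a trajectory at step $h$ from a state drawn from a fixed distribution $\nu_h$. This may be a restart distribution (Kakade and Langford, 2002). It may also be the state distribution of a given policy, in which case ordinary episodes suffice.

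**Online Regression.** A regression oracle for a class $\mathcal F$ outputs, in round $t$, a function $\hat f_t\in\operatorname{conv}\mathcal F$. It then receives $(s_t,a_t,y_t)$ with $y_t\in[0,2]$. It has regret $R\ge1$ over $n$ rounds if, on every sequence,
$$\sum_{t=1}^n(\hat f_t(s_t,a_t)-y_t)^2\le\inf_{f\in\mathcal F}\sum_{t=1}^n(f(s_t,a_t)-y_t)^2+R.$$
For $N$ functions with values in $[0,1]$, exponential weighting has regret at most $8\log N$, because the loss is $\frac18$-exp-concave (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

## 3. Learned-Noise Exploration

Fix an integer $k\ge1$ and the *temperatures* $\lambda_j=2^{-j}/m$, $j\in[k]$. Let $\eta$ be the largest power of $1/2$ such that
$$\eta\le\lambda_k\quad\text{and}\quad 200\,\eta m\sqrt\ell\le1,\qquad\text{where }\ \ell=\log(24D/\eta^2).\tag{1}$$
Then $\ell\ge4$ and $\ell=O(k+\log(mD))$. We write $\bar m=m+\ell$.

A Gaussian sample may fall outside $\mathcal A$. We handle this with the radial extension used by Fokkema et al. (2024).

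**Definition 3.1 (Retraction and extension).** Let $\mathcal A_\eta=(1-\eta)\mathcal A$. For $x\in\mathbb R^m$ and $f\in\mathcal C$, set
$$\kappa(x)=\max\big\{1,\inf\{t>0:x\in t\mathcal A_\eta\}\big\},\qquad \iota(x)=\frac{x}{\kappa(x)}\in\mathcal A_\eta,$$
$$f^\sharp(x)=\kappa(x)f(\iota(x))-\frac2\eta\big(\kappa(x)-1\big).$$

The function $f^\sharp$ is concave on $\mathbb R^m$ and equals $f$ on $\mathcal A_\eta$ (Lemma A.1).

**Definition 3.2 (Gaussian actor).** The actor of a critic $\hat f\in\mathcal C$ at temperature $\lambda\in[\lambda_k,1/m]$ is the unique maximizer
$$(\mu_\lambda,B_\lambda)=\operatorname*{arg\,max}_{\mu\in\mathbb R^m,\ B\succ0}\ \mathbb E\,\hat f^\sharp(\mu+BZ)+\lambda\log\det B.\tag{2}$$
It explores with the action $\iota(\mu_\lambda+B_\lambda Z)$ and deploys the action $\iota(\mu_\lambda)$.

In an MDP we apply this definition to $\hat f(s,\cdot)$. The covariance therefore depends on the state and on the data. Problem (2) is concave, and Appendix B discusses how to solve it. Its optimality conditions give three properties.

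**Lemma 3.3 (Shape of the learned noise).** *Let $u(z)=\hat f^\sharp(\mu_\lambda+B_\lambda z)$ and $M=\max_{\mathcal A_\eta}\hat f$. Then:*

*(i) (Cost) $\mathbb E u(Z)\ge M-\lambda m$.*

*(ii) (Shift) If $|v|\le1$, then $\mathbb Eu(Z+v)\le\mathbb Eu(Z)-\lambda|v|^2/(10\sqrt\ell)$.*

*(iii) (Inflation) If $1\le\sigma\le1+1/(20\bar m)$, then $\mathbb Eu(\sigma Z)\ge\mathbb Eu(Z)-7\lambda m(\sigma-1)$.*

Property (ii) is the one that white noise lacks. Moving the mean by one standard deviation, in *any* direction, lowers the predicted value by about $\lambda$ or more.

## 4. Fundamental Assumptions

**Assumptions on the critic.** We treat two ways of training the critic: Monte Carlo returns (MC) and one-step temporal-difference targets (TD).

**Assumption 4.1 (Concave critics).** For each $h\in[H]$, the learner has a class $\mathcal F_h$ with $f(s,\cdot)\in\mathcal C$ for all $f\in\mathcal F_h$ and $s\in\mathcal S$. It also has a regression oracle for $\mathcal F_h$ with regret $R$. One of the following holds for every $h$:

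- **(MC)** For every deterministic $\pi$, $Q_h^\pi$ is within $\epsilon_{\rm app}$ of an element of $\mathcal F_h$ in supremum norm.
- **(TD)** For every $f\in\operatorname{conv}\mathcal F_{h+1}$, $\mathcal T_hf$ is within $\epsilon_{\rm app}$ of an element of $\mathcal F_h$ in supremum norm. Here $\mathcal F_{H+1}=\{0\}$.

If rewards are concave and transitions are affine in the action, every $Q_h^\pi$ is concave in the action, as (MC) requires. If the dynamics are linear and rewards are jointly concave, $\mathcal T_h$ preserves joint concavity, which suits (TD).

An infinite class can be replaced by a finite cover, whose radius enters $\epsilon_{\rm app}$. This term also allows the true action values to have shallow local optima.

**Assumptions on the MDP.** Let $C(\pi)=\max_h\int(\mathrm dd_h^\pi/\mathrm d\nu_h)^2\,\mathrm d\nu_h$.

**Assumption 4.2 (State coverage).** In case (MC), $C(\pi^*)\le C$. In case (TD), $C(\pi)\le C$ for every deterministic $\pi$.

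This condition concerns states only. The algorithm must find the informative actions itself.

## 5. Deploying Deterministic Policies

We first consider a single state, with true action value $f\in\mathcal C$ and critic $\hat f\in\mathcal C$. The critic's error under its own actor is
$$\operatorname{err}_\lambda=\Big(\mathbb E\,(f-\hat f)^2\big(\iota(\mu_\lambda+B_\lambda Z)\big)\Big)^{1/2}.$$

**Theorem 5.1 (Deterministic deployment with learned noise).** *For all $f,\hat f\in\mathcal C$ and $\lambda\in[\lambda_k,1/m]$:*

*(i) (Value of the mean) $f(\iota(\mu_\lambda))\ge\hat f^*-\bar m\lambda-\operatorname{err}_\lambda$.*

*(ii) (No hidden optimum) If $\operatorname{err}_\lambda\le\lambda/(40\sqrt\ell)$, then $f^*\le\hat f^*+10\bar m\lambda$.*

Part (ii) covers actions arbitrarily many standard deviations from the mean. To see why, suppose that a much better action lies far away. By concavity of $f$, shifting the Gaussian one standard deviation towards it cannot lose much true value. By Lemma 3.3(ii), the critic predicts a loss of about $\lambda$. The shifted Gaussian overlaps the original one, so this disagreement appears in $\operatorname{err}_\lambda$.

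Each temperature detects one size of gap. Using all of them gives a bound that is linear in the error.

**Corollary 5.2.** *Let $e^2=\frac1k\sum_{j=1}^k\operatorname{err}_{\lambda_j}^2$ and $b=\iota(\mu_{\lambda_k})$. Each of $f^*-\hat f^*$, $\hat f^*-f(b)$ and $f^*-f(b)$ is at most*
$$11\bar m\lambda_k+801\,\bar m\sqrt{\ell k}\;e.$$

The lowest temperature enters the coefficient of $e$ only through logarithms. It can therefore be made negligible, which removes the trade-off between learning and deployment. Tuning a scalar variance does not achieve this.

**Proposition 5.3 (Isotropic noise is not enough).** *Let $\mathcal A$ be the unit ball of $\mathbb R^3$ and $\Delta\in(0,1/2]$. There are $f,\hat f\in\mathcal C$ such that $0$ is the unique maximizer of $\hat f$ and $f^*-f(0)\ge\Delta/6$, yet $\mathbb E(f-\hat f)^2(X)\le\Delta^4$ for every rotation-invariant random action $X$.*

## 6. Global Convergence Analysis

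### 6.1 Sample Complexity Upper Bound

The algorithm works backwards in time, as in policy search by dynamic programming (Bagnell et al., 2003) and fitted value iteration (Munos and Szepesvári, 2008).

> **Algorithm 1.** Input: $n\ge2$. Set $k=\lceil\log_2n\rceil$ and $\widehat Q_{H+1}=0$.
>
> For $h=H,\dots,1$:
>
> 1. For $t=1,\dots,n$:
>    - Get $\hat f_t$ from the oracle for $\mathcal F_h$. Draw $s_t\sim\nu_h$, and draw $j$ uniformly from $[k]$.
>    - Draw $a_t$ from the actor of $\hat f_t(s_t,\cdot)$ at temperature $\lambda_j$, and play it.
>    - In case (MC), follow $\hat\pi_{h+1},\dots,\hat\pi_H$ and set $y_t=r_h+\dots+r_H$. In case (TD), set $y_t=r_h+\sup_a\widehat Q_{h+1}(s',a)$, where $s'$ is the next state.
>    - Give $(s_t,a_t,y_t)$ to the oracle.
> 2. Draw $K$ uniformly from $[n]$ and set $\widehat Q_h=\hat f_K$.
> 3. Let $\hat\pi_h(s)$ be the action deployed by the actor of $\widehat Q_h(s,\cdot)$ at temperature $\lambda_k$.
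>
> Return $\hat\pi$.

**Theorem 6.1 (Convergence to the optimal deterministic policy).** *Under Assumptions 4.1 and 4.2, there is an absolute constant $c$ such that*
$$J^*-\mathbb E J(\hat\pi)\le c\,H\bar m\sqrt{C\ell k}\,\Big(\sqrt{R/n}+\epsilon_{\rm app}\Big).$$
*In particular, to guarantee $J^*-\mathbb EJ(\hat\pi)\le\epsilon+\widetilde O(Hm\sqrt C\,\epsilon_{\rm app})$, it suffices to use*
$$Hn=\widetilde O\left(\frac{C\,H^3m^2R}{\epsilon^2}\right)$$
*trajectories. For classes of at most $N\ge2$ functions, $R=O(\log N)$.*

Given the budget $n$, the algorithm has no noise level to tune. It does not need to know $C$, $R$ or $\epsilon_{\rm app}$.

### 6.2 Sample Complexity Lower Bound

**Theorem 6.2 (Minimax lower bound).** *There is an absolute constant $c'>0$ with the following property. Let $m\ge64$, $N\ge(2m)^8$, $C\ge1$ and $0<\epsilon\le1/(32m)$. There is a family of MDPs satisfying both cases of Assumptions 4.1 and 4.2, with $|\mathcal F_h|\le N$ and $\epsilon_{\rm app}=0$, such that every algorithm that samples as in Section 2 and uses at most*
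$$c'\,\frac{C\,m^2\log N}{\epsilon^2\log m}$$
*trajectories has $J^*-\mathbb EJ(\hat\pi)>\epsilon$ on some member.*

For a fixed horizon and this range of parameters, the minimax sample complexity is therefore $\widetilde\Theta(Cm^2\log N/\epsilon^2)$. The proof uses the deformed paraboloids of Bakhtiari, Lattimore and Szepesvári (2025), placed independently in many states.

## 7. About Regret and Bandit Convex Optimization

High temperatures lose reward. To control regret we draw them less often, in the spirit of inverse gap weighting (Foster and Rakhlin, 2020). Let
$$q_j=2^{j-k-1}\quad(j<k),\qquad q_k=\tfrac12+2^{-k}.$$
Let $p_{\hat f}$ be the law of the exploratory action of $\hat f$ when the temperature is $\lambda_j$ with probability $q_j$.

**Theorem 7.1 (Regret against estimation error).** *For all $f,\hat f\in\mathcal C$,*
$$f^*-\mathbb E_{p_{\hat f}}f\le(k+11)\,\bar m\lambda_k+\frac{65000\,\bar m\ell}{\lambda_k}\,\mathbb E_{p_{\hat f}}(f-\hat f)^2.$$

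The product of the two coefficients is $\widetilde O(m^2)$. In the terminology of Foster et al. (2021), the square-loss decision-estimation coefficient of concave bandits at scale $\gamma$ is thus $\widetilde O(m^2/\gamma)$.

**Corollary 7.2 (Contextual bandits).** *Suppose that states arrive arbitrarily and that rewards in $[0,1]$ have conditional mean $f(s,a)$. Suppose that $f$ belongs to a class of concave critics with a regression oracle of regret $R$ over $T$ rounds. For a suitable $k$, playing $a_t\sim p_{\hat f_t(s_t,\cdot)}$ gives expected regret $\widetilde O(m\sqrt{RT})$.*

**Corollary 7.3 (Adversarial bandit convex optimization).** *For every convex body $\mathcal A\subset\mathbb R^m$ and every $T$, there is a randomized strategy that observes only $f_t(a_t)$ in round $t$ and satisfies, for every fixed sequence $f_1,\dots,f_T\in\mathcal C$,*
$$\sup_{a\in\mathcal A}\sum_{t=1}^Tf_t(a)-\mathbb E\sum_{t=1}^Tf_t(a_t)=\widetilde O\big(m^{3/2}\sqrt T\big).$$

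Corollary 7.3 needs no critic class. Its strategy comes from a minimax argument, and we do not claim that it is computationally efficient.

## 8. Related Works

**Convergence rates.** For stochastic policies of fixed variance, Fatkhullin et al. (2023) obtain $\widetilde O(\epsilon^{-2})$ under a form of gradient domination, and Cesani, Papini and Restelli (2026) prove an $\Omega(\epsilon^{-2})$ lower bound. For deterministic deployment, Montenegro et al. (2025) replace the fixed variance by a decreasing schedule and keep the rate $\widetilde O(\epsilon^{-5})$.

**Continuous actions.** Fitted Q-iteration under Lipschitz assumptions has rates whose exponent degrades with $m$ (Antos et al., 2007). Linear Bellman completeness permits efficient learning without state coverage (Mhammedi et al., 2026; Fan, 2026), but requires action values that are linear in known features.

For general concave classes, the closest result is the bound $\widetilde O(m^4/\gamma)$ on the decision-estimation coefficient, which Foster et al. (2021) derive from Lattimore (2020). It already gives a rate $\epsilon^{-2}$ for one-step problems, with a factor $m^4$ and an exploration distribution defined by a minimax problem. Theorem 7.1 gives the optimal factor $m^2$ with explicit Gaussians.

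**Bandit convex optimization.** Exploring one convex function at several scales is due to Bubeck and Eldan (2016). Lattimore (2020) sharpened this approach to an information ratio of $\widetilde O(m^4)$ and adversarial regret $\widetilde O(m^{5/2}\sqrt T)$. Bakhtiari et al. (2025) showed that the ratio can be $\widetilde\Omega(m^2)$. Theorem 7.1 closes this gap.

Bounding a function through convex combinations of a sample and the comparator is the idea behind the kernel of Bubeck, Lee and Eldan (2017). Lattimore and György (2023) and Fokkema et al. (2024) combine it with Gaussians whose precision accumulates estimated curvature. The latter reach $\widetilde O(m^{3/2}\sqrt T)$ in the stochastic case under suitable geometry, and $\widetilde O(m^{7/2}\sqrt T)$ efficiently in the adversarial case.

Those Gaussians are built from repeated queries to one problem. Ours is determined by the critic alone, so it can be used at states that have never been visited. The passage from Theorem 7.1 to Corollary 7.3 follows Russo and Van Roy (2016) and Bubeck et al. (2015).

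## 9. Conclusions

When action values are concave, a learned covariance removes the conflict between exploring with noise and deploying without it. The entropy-regularized Gaussian, used at a random temperature, learns optimal deterministic policies at the minimax rate for every fixed horizon.

We have not determined the optimal dependence on $H$. We also assume state coverage, and do not know whether joint concavity in states and actions can replace it at the rate $\epsilon^{-2}$. Finally, we prove no matching lower bound for Corollary 7.3.

## Appendix A. Proofs

### A.1 Proofs from Section 3

**Lemma A.1.** *Let $f\in\mathcal C$. Then:*

*(i) $f$ is $\frac1\eta$-Lipschitz on $\mathcal A_\eta$, and $\max_{\mathcal A_\eta}f\ge f^*-\eta$.*

*(ii) $f^\sharp(x)\le f(\iota(x))-(\kappa(x)-1)/\eta$ for all $x$.*

*(iii) $f^\sharp$ is concave, is $\frac4\eta$-Lipschitz, and equals $f$ on $\mathcal A_\eta$.*

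*Proof.* (i) Let $y\in\mathcal A_\eta$. The ball of radius $\eta$ around $y$ lies in $\mathcal A$, so $f$ has a supergradient $w$ at $y$. If $w\neq0$, then $0\le f(y-\eta w/|w|)\le1-\eta|w|$. Hence $|w|\le1/\eta$. Moreover, $f((1-\eta)a)\ge(1-\eta)f(a)\ge f(a)-\eta$ for every $a\in\mathcal A$.

(ii) Since $f\le1$, we have $f^\sharp\le f\circ\iota+(\kappa-1)(1-2/\eta)$, and $1-2/\eta\le-1/\eta$.

(iii) The function $\kappa$ is convex. The function $G(x,t)=tf(x/t)-\frac2\eta(t-1)$ is concave on the convex set $\{(x,t):t\ge\kappa(x)\}$, being a perspective plus an affine term.

Let $t'>t\ge\kappa(x)$ and $y=x/t$, and let $w$ be a supergradient at $y$. From $0\le f(y/(1-\eta))\le1+\frac\eta{1-\eta}\langle w,y\rangle$ we get $-\langle w,y\rangle\le\frac{1-\eta}\eta$. Therefore
$$t'f(x/t')\le t'f(y)-(t'-t)\langle w,y\rangle\le tf(y)+(t'-t)/\eta.$$
So $G$ is nonincreasing in $t$, and $f^\sharp(x)=\max_{t\ge\kappa(x)}G(x,t)$ is concave.

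Finally, $\kappa(x)-1\le2|x|$ gives $f^\sharp(x)\ge-4|x|/\eta$. A concave function with this lower bound has all its supergradients of norm at most $4/\eta$. On $\mathcal A_\eta$ we have $\kappa=1$, so $f^\sharp=f$. ∎

*Proof of Lemma 3.3 and of the claims in Definition 3.2.*

**Existence.** For $X=\mu+BZ$ we have
$$\mathbb E|X|\ge\max\big\{|\mu|,\sqrt{2/\pi}\,\|B\|\big\}\quad\text{and}\quad|X|\le D\kappa(X).\tag{3}$$
By Lemma A.1(ii), the objective in (2) tends to $-\infty$ as $|\mu|+\|B\|\to\infty$, and also as $\det B\to0$. It is continuous, so it has a maximizer $(\mu,B)$. Fix one, and let $X=\mu+BZ$. By Lemma A.1, $\max u=M$.

**Optimality conditions.** The law of $BZ$ and $|\det B|$ depend only on $BB^\top$. So $B$ is also optimal among all invertible matrices, with $|\det B|$ in the objective. Differentiate along $\mu+tBv$ and along $B(I+tE)$ at $t=0$. Since $u$ is Lipschitz, dominated convergence gives
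$$\mathbb E\nabla u(Z)=0,\qquad\mathbb E\langle\nabla u(Z),EZ\rangle=-\lambda\operatorname{tr}E\quad\text{for every matrix }E.\tag{4}$$

**Part (i).** Take expectations in $u(v)\le u(Z)+\langle\nabla u(Z),v-Z\rangle$. By (4), $u(v)\le\mathbb Eu(Z)+\lambda m$ for every $v$.

Together with Lemma A.1(ii), this yields
$$\mathbb E[\kappa(X)-1]\le\eta\big(M-\mathbb Eu(Z)\big)\le\eta\lambda m\le1.\tag{5}$$
By (3), $\|B\|\le3D$. So $u$ is $\Lambda$-Lipschitz with $\Lambda=12D/\eta$, and (1) gives
$$2\Lambda\exp(-\ell)=\eta\le\lambda.\tag{6}$$

**Part (ii).** Write $v=r\theta$ with $|\theta|=1$ and $r\in[0,1]$. Let $\xi=\langle\theta,Z\rangle$, let $\varphi$ be its density, and set
$$g(x)=\mathbb E\,u(x\theta+Z-\xi\theta),\qquad x\in\mathbb R.$$
The function $g$ is concave and $\Lambda$-Lipschitz. Hence $\chi=-g''$ is a nonnegative measure of mass at most $2\Lambda$.

By (4) with $E=\theta\theta^\top$, we have $\mathbb Eg'(\xi)=0$ and $\mathbb E[\xi g'(\xi)]=-\lambda$. Integration by parts turns the second identity into $\int\varphi\,\mathrm d\chi=\lambda$.

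Let $x_0=\sqrt{2\ell}\ge2$. By (6), the region $|x|>x_0$ contributes at most $2\Lambda\varphi(x_0)\le\lambda/2$ to this integral. For $|x|\le x_0$ and $t\in[0,1]$, we have $\varphi(x-t)\ge\varphi(x)\exp(-x_0t-\frac12)$.

So $\Gamma(t)=\mathbb Eg(\xi+t)=\mathbb Eu(Z+t\theta)$ satisfies $\Gamma'(0)=0$ and
$$-\Gamma''(t)=\int\varphi(x-t)\,\chi(\mathrm dx)\ge\frac\lambda2\exp\big(-x_0t-\tfrac12\big).$$
We also have $\int_0^1(1-t)\exp(-x_0t)\,\mathrm dt\ge x_0^{-1}-x_0^{-2}\ge1/(2x_0)$. Taylor's formula now gives
$$\Gamma(0)-\Gamma(r)=-r^2\int_0^1(1-t)\Gamma''(rt)\,\mathrm dt\ge\frac{\exp(-1/2)\,\lambda r^2}{4x_0}\ge\frac{\lambda r^2}{10\sqrt\ell}.$$

**Part (iii).** Let $w(z)=-\langle\nabla u(z),z\rangle$. Concavity, Jensen's inequality and part (i) give
$$w(z)\ge u(0)-u(z)\ge\mathbb Eu(Z)-M\ge-\lambda m.$$
Thus $w+\lambda m$ is nonnegative, and by (4) its mean under $Z$ is $2\lambda m$. Also, $w(z)\le\Lambda|z|$.

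Let $\rho=2(\sqrt m+2\sqrt\ell)$, so that $\rho^2\le20\bar m$. On $\{|z|\le\rho\}$, the density of $\sigma Z$ relative to that of $Z$ is
$$\sigma^{-m}\exp\big((1-\sigma^{-2})|z|^2/2\big)\le\exp\big((\sigma-1)\rho^2\big)\le3.$$
Gaussian concentration gives $\mathbb P(|\sigma Z|>\rho)\le\mathbb P(|Z|>\sqrt m+2\sqrt\ell)\le\exp(-2\ell)$. Split the expectation at radius $\rho$, and use Cauchy–Schwarz and (6) on the outer part:
$$\mathbb Ew(\sigma Z)\le6\lambda m+2\Lambda\sqrt m\exp(-\ell)\le7\lambda m.$$
The function $\psi(\sigma)=\mathbb Eu(\sigma Z)$ is concave, with $-\psi'(\sigma)=\mathbb Ew(\sigma Z)/\sigma$. Hence $\psi(1)-\psi(\sigma)\le-(\sigma-1)\psi'(\sigma)\le7\lambda m(\sigma-1)$.

**Uniqueness.** The objective is concave and $\log\det$ is strictly concave, so all maximizers share the same $B$. The maximizers form a convex set, so part (ii) shows that they share the same $\mu$. The measurable maximum theorem then makes the actor a measurable function of the state. ∎

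### A.2 Proofs from Section 5

*Proof of Theorem 5.1.* Write $(\mu,B)=(\mu_\lambda,B_\lambda)$, $X=\mu+BZ$, $U=\mathbb Eu(Z)$ and $\delta=(f-\hat f)\circ\iota$. The penalties in the two extensions cancel, and $|\delta|\le1$. Hence
$$|f^\sharp-\hat f^\sharp|=\kappa|\delta|\le|\delta|+(\kappa-1).\tag{7}$$

**Part (i).** Use Lemma A.1, Jensen's inequality, (7) and (5):
$$f(\iota(\mu))\ge f^\sharp(\mu)\ge\mathbb Ef^\sharp(X)\ge U-\operatorname{err}_\lambda-\eta\lambda m.$$
By Lemmas 3.3(i) and A.1(i), $U\ge\hat f^*-\eta-\lambda m$. The claim follows because $\eta+\eta\lambda m\le2\lambda\le\ell\lambda$.

**Part (ii).** Fix $a\in\mathcal A_\eta$ and write $a=\mu+Bv$. Set
$$\tau=\min\Big\{\frac1{40\bar m},\frac1{|v|}\Big\},\qquad\sigma=\frac1{1-\tau},$$
$$X_1=\mu+B(Z+\tau v),\qquad X_2=\mu+\sigma BZ.$$
Then $|\tau v|\le1$, $\sigma-1\le1/(20\bar m)$, and $X_1=\tau a+(1-\tau)X_2$. Concavity of $f^\sharp$ gives
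$$\tau f(a)\le\mathbb Ef^\sharp(X_1)-(1-\tau)\,\mathbb Ef^\sharp(X_2).\tag{8}$$

We first bound the right-hand side with $\hat f$ in place of $f$. Since $(1-\tau)(\sigma-1)=\tau$, Lemma 3.3(ii) and (iii) give
$$\mathbb E\hat f^\sharp(X_1)-(1-\tau)\,\mathbb E\hat f^\sharp(X_2)\le\tau U+7\lambda m\tau-\frac{\lambda|\tau v|^2}{10\sqrt\ell}.\tag{9}$$

We next bound the cost of this replacement. The likelihood ratios of $X_1$ and $X_2$ with respect to $X$ have second moments
$$\exp(|\tau v|^2)\le3\qquad\text{and}\qquad\big(1-(\sigma^2-1)^2\big)^{-m/2}\le1.1.$$
The second bound uses $\sigma^2-1\le3/(20\bar m)$. By Cauchy–Schwarz,
$$\mathbb E|\delta(X_1)|+\mathbb E|\delta(X_2)|\le3\operatorname{err}_\lambda.$$
Since $\kappa$ is convex and $\kappa(a)=1$, we have $\kappa(X_1)-1\le\kappa(X_2)-1$. By Lemma A.1(ii) and Lemma 3.3(i) and (iii),
$$\mathbb E[\kappa(X_2)-1]\le\eta\big(M-\mathbb Eu(\sigma Z)\big)\le2\eta\lambda m.$$
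By (7), the hypothesis and (1), the replacement therefore costs at most
$$3\operatorname{err}_\lambda+4\eta\lambda m\le\Big(\frac3{40}+\frac1{50}\Big)\frac\lambda{\sqrt\ell}\le\frac\lambda{10\sqrt\ell}.$$

Combine this with (8) and (9), and divide by $\tau$:
$$f(a)\le U+7\lambda m+\frac{\lambda\,(1-|\tau v|^2)}{10\sqrt\ell\,\tau}.$$
If $\tau=1/|v|$, the last term vanishes. Otherwise $\tau=1/(40\bar m)$, and it is at most $2\bar m\lambda$ because $\ell\ge4$. In both cases $f(a)\le\hat f^*+9\bar m\lambda$, since $U\le\hat f^*$. Lemma A.1(i) and $\eta\le\lambda$ conclude the proof. ∎

*Proof of Corollary 5.2.* Let $\Delta=f^*-\hat f^*$, and suppose $\Delta>10\bar m\lambda_k$. Take the smallest $j$ with $10\bar m\lambda_j<\Delta$. Since $10\bar m\lambda_1>1\ge\Delta$, we have $j\ge2$. Minimality of $j$ and the contrapositive of Theorem 5.1(ii) give
$$\lambda_j\ge\frac{\Delta}{20\bar m}\qquad\text{and}\qquad\operatorname{err}_{\lambda_j}>\frac{\lambda_j}{40\sqrt\ell}.\tag{10}$$
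Every $\operatorname{err}_{\lambda_j}$ is at most $\sqrt k\,e$. So, whatever the value of $\Delta$,
$$f^*-\hat f^*\le10\bar m\lambda_k+800\,\bar m\sqrt{\ell k}\,e.$$
Theorem 5.1(i) gives $\hat f^*-f(b)\le\bar m\lambda_k+\sqrt k\,e$. Both right-hand sides are nonnegative, so their sum bounds all three quantities. ∎

*Proof of Proposition 5.3.* Write $a=(x,y)\in\mathbb R\times\mathbb R^2$ and define
$$g_0(a)=\min\{\Delta-|y|,0\}-\Delta^2|a|,\qquad g_1(a)=\min\{\Delta-|y|,\Delta x\}-\Delta^2|a|.$$
Then $\hat f=(2+g_0)/3$ and $f=(2+g_1)/3$ belong to $\mathcal C$. The unique maximizer of $g_0$ is $0$, while $g_1(1,0)-g_1(0)=\Delta-\Delta^2\ge\Delta/2$.

Moreover, $|g_1-g_0|\le\Delta|x|\,\mathbf 1\{|y|\le2\Delta\}$. If $a$ is uniform on the sphere of radius $r>0$, then $x/r$ is uniform on $[-1,1]$, which gives $\mathbb P(|y|\le2\Delta)\le4\Delta^2/r^2$. Hence $\mathbb E(g_1-g_0)^2\le4\Delta^4$ on every sphere. Average over $r$ and divide by $9$. ∎

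### A.3 Proofs from Section 6

*Proof of Theorem 6.1.*

**Regression error.** Fix $h$ and condition on the outputs for steps $h+1,\dots,H$. The label $y_t$ has conditional mean $g_h(s_t,a_t)$. Here $g_h=Q_h^{\hat\pi}$ in case (MC), and $g_h=\mathcal T_h\widehat Q_{h+1}$ in case (TD). In both cases, $g_h$ is determined by the later steps.

Choose $f\in\mathcal F_h$ with $\|f-g_h\|_\infty\le\epsilon_{\rm app}$. Taking expectations in the oracle guarantee gives
$$\sum_t\mathbb E(\hat f_t-g_h)^2(s_t,a_t)\le R+n\epsilon_{\rm app}^2,$$
and therefore $\sum_t\mathbb E(\hat f_t-f)^2(s_t,a_t)\le2R+4n\epsilon_{\rm app}^2$.

Let $e_t(s)$ be the quantity $e$ of Corollary 5.2 for the pair $f(s,\cdot)$, $\hat f_t(s,\cdot)$. By construction, $\mathbb E(\hat f_t-f)^2(s_t,a_t)=\mathbb E\|e_t\|^2_{L^2(\nu_h)}$. Since $K$ is uniform and independent of the data,
$$\mathbb E\|e_K\|_{L^2(\nu_h)}\le\sqrt{2R/n}+2\epsilon_{\rm app}.$$

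**Error at one step.** Set $\widehat V_h(s)=\sup_a\widehat Q_h(s,a)$ and
$$\omega_h=11\bar m\lambda_k+801\,\bar m\sqrt{\ell k}\,e_K+2\epsilon_{\rm app}.$$
By Corollary 5.2, each of
$$\sup_ag_h(s,a)-g_h(s,\hat\pi_h(s)),\qquad\sup_ag_h(s,a)-\widehat V_h(s),\qquad\widehat V_h(s)-g_h(s,\hat\pi_h(s))\tag{11}$$
is at most $\omega_h(s)$, for every $s$. Since $\lambda_k\le1/n$ and $R\ge1$,
$$\mathbb E\|\omega_h\|_{L^2(\nu_h)}=O\Big(\bar m\sqrt{\ell k}\,\big(\sqrt{R/n}+\epsilon_{\rm app}\big)\Big).\tag{12}$$

**Summing over steps.** In case (MC), the performance difference identity and the first bound in (11) give
$$J^*-J(\hat\pi)=\sum_h\mathbb E_{s\sim d_h^{\pi^*}}\big[g_h(s,\pi_h^*(s))-g_h(s,\hat\pi_h(s))\big]\le\sum_h\mathbb E_{d_h^{\pi^*}}\omega_h.$$
In case (TD), telescoping gives, for every deterministic $\pi$,
$$J(\pi)=\mathbb E\widehat V_1(s_1)+\sum_h\mathbb E_{s\sim d_h^\pi}\big[g_h(s,\pi_h(s))-\widehat V_h(s)\big].$$
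Apply this to $\pi^*$ and to $\hat\pi$, and use the last two bounds in (11):
$$J^*-J(\hat\pi)\le\sum_h\big(\mathbb E_{d_h^{\pi^*}}\omega_h+\mathbb E_{d_h^{\hat\pi}}\omega_h\big).$$
In both cases, Cauchy–Schwarz and Assumption 4.2 give $J^*-J(\hat\pi)\le2\sqrt C\sum_h\|\omega_h\|_{L^2(\nu_h)}$. Take expectations and use (12). ∎

*Proof of Theorem 6.2.* It suffices to take $H=1$, since steps with a single state and zero reward can be appended. Let $\mathcal A$ be the unit ball.

**The functions.** Let $r=\sqrt{1+2/m}$ and $g_0(a)=-|a|^2/2$. For a unit vector $\theta$, define
$$g_\theta=g_0+w_\theta,\qquad w_\theta(a)=\tfrac12\big(r-|a-\theta|\big)_+^2.$$
The function $g_\theta$ is concave, because
$$g_\theta(a)=\inf_{b:\,|b-\theta|\ge r}\big(|b|^2/2-\langle b,a\rangle\big).$$
We have $g_\theta(\theta)=1/m$. Using $|a-\theta|\ge1-|a|$, we also get $-1/2\le g_\theta\le1/m$ on $\mathcal A$.

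Write $a=|a|v$ with $|v|=1$. Since $r\ge1$,
$$(r-|a-\theta|)_+\le(r^2-|a-\theta|^2)_+=\Big(\frac2m+2\langle a,\theta\rangle-|a|^2\Big)_+\le\frac2m+\langle v,\theta\rangle^2.$$

Draw $\theta\in\{\pm m^{-1/2}\}^m$ with uniform, 8-wise independent signs. This is possible with a support of size at most $(2m)^8$. Indeed, evaluate a random polynomial of degree at most $7$ over the field with $2^{\lceil\log_2m\rceil}$ elements at $m$ distinct points, and keep one bit of each value.

Even moments of Rademacher sums are at most the Gaussian ones. So the first four moments of $Y=m\langle v,\theta\rangle^2$ are at most $1,3,15,105$, and $\mathbb E(2+Y)^4\le345$. Hence, for every $a\in\mathcal A$,
$$\mathbb E_\theta\,w_\theta(a)^2\le\frac{87}{m^4},\qquad\mathbb P_\theta\Big(w_\theta(a)\ge\frac1{2m}\Big)\le\frac{348}{m^2}\le\frac1{10}.\tag{13}$$

**The MDPs.** Let $S=\lfloor\log N/(8\log2m)\rfloor\ge1$. The initial state is uniform on $[S]$. The distribution $\nu_1$ gives mass $1/(CS)$ to each of these states, and the remaining mass to an extra state with zero reward. Then $C(\pi)=C$ for every $\pi$.

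Each $s\in[S]$ has its own vector $\theta_s$, drawn independently. Its reward is Bernoulli with mean
$$\tfrac12+\beta g_{\theta_s}(a)\in[\tfrac14,\tfrac34],\qquad\beta=16m\epsilon\le\tfrac12.$$
Let $\mathcal F_1$ be the set of these mean reward functions. It has at most $(2m)^{8S}\le N$ elements.

**The information bound.** Suppose that the learner uses $n\le10^{-6}CSm^2/\epsilon^2$ trajectories. Fix $s$ and condition on the vectors of the other states. Let $P_\theta$ be the law of the interaction and of the output when $\theta_s=\theta$. Let $P_0$ be this law when $g_{\theta_s}$ is replaced by $g_0$.

Bernoulli laws with means $x,y\in[\frac14,\frac34]$ have Kullback–Leibler divergence at most $\frac{16}3(x-y)^2$. The state $s$ is drawn at most $n/(CS)$ times in expectation. The chain rule and (13) give
$$\mathbb E_\theta\,\mathrm{KL}(P_0\|P_\theta)\le\frac n{CS}\cdot\frac{16}3\,\beta^2\cdot\frac{87}{m^4}\le\frac18.$$
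By Pinsker's inequality, Jensen's inequality and (13),
$$\mathbb E_\theta\,P_\theta\Big(w_\theta(\hat\pi(s))\ge\frac1{2m}\Big)\le\frac1{10}+\frac14<\frac12.$$
If $w_\theta(a)<1/(2m)$, then $g_\theta(a)<1/(2m)$, so $a$ loses at least $\beta/(2m)=8\epsilon$. Averaging over $s$ and over the vectors, the expected suboptimality is at least $4\epsilon$. Some member of the family attains this average. Finally, $S=\Omega(\log N/\log m)$. ∎

### A.4 Proofs from Section 7

*Proof of Theorem 7.1.* Write $p=p_{\hat f}$ and $W=\mathbb E_p(f-\hat f)^2=\sum_jq_j\operatorname{err}_{\lambda_j}^2$. The weights satisfy $q_j\ge\lambda_k/(2\lambda_j)$ and $\sum_jq_j\lambda_j\le k\lambda_k$. Decompose
$$f^*-\mathbb E_pf=(f^*-\hat f^*)+(\hat f^*-\mathbb E_p\hat f)+\mathbb E_p(\hat f-f).$$

If the first term $\Delta$ exceeds $10\bar m\lambda_k$, the index $j$ in (10) gives
$$W\ge\frac{\lambda_k}{2\lambda_j}\cdot\frac{\lambda_j^2}{1600\,\ell}\ge\frac{\lambda_k\Delta}{64000\,\bar m\ell}.$$
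So, in all cases, $\Delta\le10\bar m\lambda_k+64000\,\bar m\ell\,W/\lambda_k$.

By Lemmas A.1 and 3.3(i), the second term is at most $\sum_jq_j(\eta+\lambda_jm)\le k\bar m\lambda_k$. The third is at most $\sqrt W\le\lambda_k+W/(4\lambda_k)$. Add the three bounds. ∎

In the remaining proofs, write Theorem 7.1 as $f^*-\mathbb E_pf\le\alpha+\gamma\,\mathbb E_p(f-\hat f)^2$. Here $\alpha=\widetilde O(m\lambda_k)$ and $\gamma=\widetilde O(m/\lambda_k)$.

*Proof of Corollary 7.2.* The oracle guarantee gives $\sum_t\mathbb E(\hat f_t-f)^2(s_t,a_t)\le R$. The expected regret is therefore at most $T\alpha+\gamma R$. If $\sqrt{R/T}<1/m$, choose $\lambda_k$ within a factor two of $\sqrt{R/T}$. Otherwise the trivial bound $T\le m\sqrt{RT}$ applies. ∎

*Proof of Corollary 7.3.* Choose coordinates with $D\le m$. If $T\le m^3$, the claim is trivial. Otherwise choose $\lambda_k$ within a factor two of $\sqrt{m/T}$.

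**A finite game.** Let $\mathcal G\subset\mathcal A_\eta$ be an $\eta^3$-net of $\mathcal A_\eta$ with $\log|\mathcal G|\le m\log(3D/\eta^3)=\widetilde O(m)$. By Lemma A.1(i), rounding a point of $\mathcal A_\eta$ to $\mathcal G$ changes any $f\in\mathcal C$ by at most $\eta^2$.

Hence Theorem 7.1 holds for the rounded distribution $\bar p_{\hat f}$, with $\alpha$ replaced by
$$\alpha'=\alpha+\eta^2+4\gamma\eta^2=\widetilde O(m\lambda_k).$$
Restricting the comparator to $\mathcal G$ costs at most $2T\eta$.

Restrict the learner to actions in $\mathcal G$. Let it replace each observation by a bit $y_t\sim\mathrm{Bernoulli}(f_t(a_t))$. It then has finitely many pure strategies, and payoffs are bounded. By the minimax theorem, it suffices to bound the Bayesian regret for every finitely supported prior on $(f_1,\dots,f_T)$.

**Bayesian regret.** Let $a^*\in\mathcal G$ be the best comparator, with ties broken in a fixed way. Let $\mathbb E_t$ and $\mathbb P_t$ denote conditioning on the history before round $t$. The functions
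$$\hat f_t=\mathbb E_tf_t\qquad\text{and}\qquad f_{t,a}=\mathbb E_t[f_t\mid a^*=a]$$
belong to $\mathcal C$. Play $a_t\sim\bar p=\bar p_{\hat f_t}$. Then
$$\begin{aligned}
\mathbb E_t[f_t(a^*)-f_t(a_t)]&=\sum_a\mathbb P_t(a^*=a)\big(f_{t,a}(a)-\mathbb E_{\bar p}f_{t,a}\big)\\
&\le\alpha'+\gamma\sum_a\mathbb P_t(a^*=a)\,\mathbb E_{\bar p}(f_{t,a}-\hat f_t)^2\\
&\le\alpha'+\frac\gamma2I_t.
\end{aligned}$$
Here $I_t$ is the mutual information between $a^*$ and $(a_t,y_t)$ under $\mathbb P_t$, and the last step is Pinsker's inequality.

By the chain rule, $\sum_t\mathbb EI_t\le\log|\mathcal G|$. The regret is thus at most
$$T\alpha'+2T\eta+\frac\gamma2\log|\mathcal G|=\widetilde O\big(Tm\lambda_k+m^2/\lambda_k\big)=\widetilde O\big(m^{3/2}\sqrt T\big).\qquad∎$$

## Appendix B. Additional Considerations

**Remark B.1 (About computing the actor).** The theorems are stated for the exact solution of (2). We outline here why an approximate solution serves equally well. In this remark, "poly" means polynomial in $m$, $D$ and $1/\eta$.

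The objective in (2) is jointly concave in $(\mu,B)$, as is familiar from Gaussian variational inference (Challis and Barber, 2013). By (3)–(5) and Lemma A.1(iii), its maximizer satisfies
$$|\mu|\le2D,\qquad(\lambda\eta/4)\,I\preceq B\preceq3D\,I.$$
On this region the objective is poly-Lipschitz. Suppose we can evaluate the critic, $\kappa$, and their super- or subgradients. Then projected stochastic gradient ascent finds a point $(\mu',B')$ that is $\zeta$-optimal in expectation in $\mathrm{poly}/\zeta^2$ steps. This uses no interaction with the environment.

For a $\zeta$-optimal point, concavity and (4) give
$$\lambda\big(\operatorname{tr}(B^{-1}B')-m-\log\det(B^{-1}B')\big)\le\zeta,$$
so $\|B'-B\|\le\mathrm{poly}\cdot\zeta^{1/2}$. Lemma 3.3(ii) then gives $|\mu'-\mu|\le\mathrm{poly}\cdot\zeta^{1/4}$. The two Gaussians are thus within $\mathrm{poly}\cdot\zeta^{1/4}$ in total variation, and Corollary 5.2 acquires an additive term $\mathrm{poly}\cdot\zeta^{1/8}$. An inverse polynomial $\zeta$ makes this term negligible.
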